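\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=false]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\title{\textbf{A short proof of the comparison theorems\\ on large-margin learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper concerns binary classification with the loss functions of large-margin unified machines (LUM). Fan and Xiang bounded the excess misclassification error by the excess LUM generalization error, treating four ranges of parameters separately. We obtain all four bounds from one inequality with a short self-contained proof. On the set where a function disagrees with the Bayes rule, we replace it by a constant multiple of that rule and estimate the decrease of the loss. No formula for the minimizer, calibration transform, or Jensen or Cauchy--Schwarz inequality is needed. The argument also gives the comparison theorem under the Tsybakov noise condition. Every constant is at least as good as the original one.
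\end{abstract}

\section{Introduction}

Many classification algorithms minimize a convex loss but are judged by how often they predict the wrong label. A comparison theorem converts a bound on the first quantity into a bound on the second. The large-margin unified machines (LUMs) of Liu, Zhang and Wu \cite{LZW} are a family of such algorithms, containing the support vector machine \cite{CV} and distance-weighted discrimination (DWD) \cite{MTA}. Comparison theorems for the whole family were established by Fan and Xiang \cite{FX}; see also the journal version \cite{BFX}. Our purpose is to give a simpler proof of them.

Let $X\subset\RR^d$ be the input space, $Y=\{-1,1\}$, and $P$ a probability measure on $X\times Y$ with marginal $P_X$. Write $\eta(x)=P(y=1|x)$, so that
$$r(x)=2\eta(x)-1$$
is the conditional mean of $y$. A classifier $\mathcal C:X\to Y$ has misclassification error $\cR(\mathcal C)=P\{\mathcal C(x)\ne y\}$. With the convention $\sgn(0)=1$, this error is smallest for the Bayes rule $f_c=\sgn(r)$. A measurable function $f:X\to\RR$ induces the classifier $\sgn(f)$, and LUMs assess $f$ by the following loss.

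\begin{defi}
Let $0\le p<\infty$ and $0<q\le\infty$, and put $b=\frac{p}{1+p}$. The LUM loss with these parameters is
\begin{equation}\label{loss}
V(s)=\begin{cases}
1-s, & \text{if } s<b,\\[2pt]
\frac1{1+p}\big(1+\frac uq\big)^{-q}, & \text{if } s\ge b,
\end{cases}
\qquad\text{where } u=(1+p)(s-b).
\end{equation}
For $q=\infty$ the power is replaced by $e^{-u}$, and we set $1/q=0$.
\end{defi}

The generalization error of $f$ is
$$\cE(f)=\int_X\cE(f|x)\,dP_X(x),\qquad \cE(f|x)=\int_Y V(yf(x))\,dP(y|x).$$
As in \cite{FX}, we write $\cE(f_P)$ for its infimum over all measurable functions. The minimizer $f_P$, which may take infinite values, is known explicitly \cite{LZW}. Our proofs of the two theorems use only that $\cE(f_P)\le\cE(g)$ for every measurable $g:X\to\RR$. In particular, $0\le\cE(f_P)\le\cE(0)=1$.

\begin{thm}\label{thm1}
Let $V$ be the loss \eqref{loss}, where $0\le p<\infty$ and $0<q\le\infty$, and put $K=(1+p)(1+1/q)$. For every $P$ and every measurable $f:X\to\RR$, the excess misclassification error $\Delta=\cR(\sgn(f))-\cR(f_c)$ satisfies
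\begin{equation}\label{main}
b\,\Delta+\frac{\Delta^2}{2K}\le\cE(f)-\cE(f_P).
\end{equation}
In particular:

(1) for $p>0$,
\begin{equation}\label{linear}
\cR(\sgn(f))-\cR(f_c)\le\frac{p+1}{p}\,\{\cE(f)-\cE(f_P)\};
\end{equation}

(2) for $p=0$,
\begin{equation}\label{root}
\cR(\sgn(f))-\cR(f_c)\le\sqrt{2(1+1/q)}\,\sqrt{\cE(f)-\cE(f_P)}.
\end{equation}
\end{thm}

This contains \cite[Theorem 1]{FX}. The constant in \eqref{linear} is the same as there, and so is the constant $\sqrt2$ in \eqref{root} for $q=\infty$. For finite $q$, the constant $2\sqrt{1+1/q}$ of \cite{FX} is reduced by a factor of $\sqrt2$.

The exponent in \eqref{root} improves when $\eta(x)$ is seldom close to $1/2$, in the sense of Tsybakov \cite{Ts}.

\begin{defi}
The Tsybakov noise condition with exponent $0<\tau<\infty$ and constant $C_\tau>0$ is the requirement that
\begin{equation}\label{noise}
P_X\{x\in X:|r(x)|\le C_\tau s\}\le s^\tau\qquad\text{for all } s>0.
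\end{equation}
\end{defi}

\begin{thm}\label{thm2}
Suppose that $p=0$, $0<q\le\infty$ and \eqref{noise} holds. Put $\theta=\frac{\tau+1}{\tau+2}$. Then every measurable $f:X\to\RR$ satisfies
\begin{equation}\label{fast}
\cR(\sgn(f))-\cR(f_c)\le C_\tau^{-\frac{\tau}{\tau+2}}\,4^\theta\,(1+1/q)^\theta\,\{\cE(f)-\cE(f_P)\}^\theta.
\end{equation}
\end{thm}

This contains \cite[Theorem 2]{FX}, which has the larger factor $2^{1+\theta(2q+1)/(q+1)}$ in place of $4^\theta$.

\section{Proof of Comparison Theorems}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
Both branches of $V$ have value $1-b$ and slope $-1$ at $b$. For $s>b$ we have $V''(s)=K(1+u/q)^{-q-2}$, or $Ke^{-u}$ if $q=\infty$, so $0<V''(s)\le K$. Taylor's formula at $b$ gives
\begin{equation}\label{taylor}
1-s\le V(s)\le1-s+\frac K2\max\{s-b,0\}^2,\qquad s\in\RR.
\end{equation}

Let $X_c=\{x:\sgn(f)(x)\ne f_c(x)\}$. A classifier $\mathcal C$ errs at $x$ with probability $(1-r(x)\mathcal C(x))/2$, and $rf_c=|r|$. Hence
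\begin{equation}\label{delta}
\Delta=\int_{X_c}|r|\,dP_X.
\end{equation}

We may assume that $\cE(f)<\infty$. Fix a number $t\ge0$ and define
$$g=(b+t)f_c\ \text{ on } X_c,\qquad g=f\ \text{ on } X\setminus X_c.$$
On $X_c$ we have $rf\le0$, $rg=(b+t)|r|$ and $|g|=b+t$. So, for $x\in X_c$, averaging \eqref{taylor} over $y$ with $s=yf(x)$ and with $s=yg(x)$ yields
$$\cE(f|x)\ge1-r(x)f(x)\ge1,\qquad \cE(g|x)\le1-(b+t)|r(x)|+\frac K2t^2.$$
Subtracting, integrating over $X_c$ and using \eqref{delta}, we obtain
\begin{equation}\label{key}
\cE(f)-\cE(f_P)\ \ge\ \cE(f)-\cE(g)\ \ge\ (b+t)\Delta-\frac K2t^2P_X(X_c).
\end{equation}
Since $P_X(X_c)\le1$, the choice $t=\Delta/K$ proves \eqref{main}. Keeping only the first term on its left side gives \eqref{linear}, and keeping only the second gives \eqref{root}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
We may assume that $\cE(f)<\infty$ and $\Delta>0$, so that $\mu=P_X(X_c)>0$. Let $s=(\Delta/C_\tau)^{1/(\tau+1)}$. The part of $X_c$ where $|r|\le C_\tau s$ has measure at most $s^\tau$ by \eqref{noise}. The rest has measure at most $\Delta/(C_\tau s)=s^\tau$ by \eqref{delta}. Thus $\mu\le2s^\tau$. Taking $t=\Delta/(K\mu)$ in \eqref{key}, where now $b=0$ and $K=1+1/q$, we get
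$$\cE(f)-\cE(f_P)\ge\frac{\Delta^2}{2K\mu}\ge\frac1{4K}\,C_\tau^{\frac{\tau}{\tau+1}}\Delta^{\frac{\tau+2}{\tau+1}}.$$
Solving for $\Delta$ gives \eqref{fast}.
\end{proof}

\begin{rem}
The coefficient $b$ in \eqref{main} cannot be increased. Indeed, let $c>b$. The function $h(s)=V(s)-1+s$ is nonnegative and convex, with $h(0)=0$ and $0<h(c)\le c$. Put $a=h(c)/(2c)$, so that $h(s)\ge2as$ for $s\ge c$. Take $r\equiv-a$ and $f\equiv0$. Then $\Delta=a$ and $\cE(f)=1$. For any $g$, writing $s=-g(x)$, we have
$$\cE(g|x)\ge1-as+\tfrac12h(s)\ge1-ac,$$
both when $s\le c$ and when $s\ge c$. Hence $\cE(f)-\cE(f_P)\le c\Delta$. As $c>b$ was arbitrary, the constant in \eqref{linear} is optimal, and for $p=0$ no linear bound holds for all $P$.
\end{rem}

\section{Conclusion}

The comparison theorem for the hinge loss, which is the limiting case $p=\infty$, is due to Zhang \cite{Zh}. Wang and Zou \cite{WZ} treated $p=q$. The proof in \cite{FX} substitutes the explicit minimizer $f_P$ into the conditional error, differentiates the result with respect to $|2\eta-1|$, and estimates the derivative in four cases. For $p=0$ it then applies the Cauchy--Schwarz inequality.

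Another route is the $\psi$-transform theorem of Bartlett, Jordan and McAuliffe \cite{BJM}. For a convex loss with $V'(0)<0$, it states that $\psi(\Delta)\le\cE(f)-\cE(f_P)$, where
$$\psi(a)=V(0)-\inf_{s\in\RR}\Big\{\frac{1+a}2V(s)+\frac{1-a}2V(-s)\Big\}.$$
The closest argument to ours that we know is that of Mohri and Zhong \cite[Section 3]{MZ}. For losses that are affine near the origin, they invoke a transform theorem of this kind and bound the infimum by the value at the end of the affine piece. After rescaling, their result gives \eqref{linear}, and their test point corresponds to $t=0$ in \eqref{key}. That test point gives no information when $p=0$.

Several other ingredients have earlier sources. The identity \eqref{delta} is classical. Square-root comparison theorems based on second-order information about the loss appear in Chen, Wu, Ying and Zhou \cite{CWYZ}. For $p=q$, a quadratic majorant with the constant $K$ was used in \cite{WZ} to design an algorithm, and the choice $t=\Delta/K$ is the usual gradient step of smooth optimization. The bound on $P_X(X_c)$ by a power of $\Delta$ is standard \cite{Ts,BJM}. Mao, Mohri and Zhong \cite{MMZ} combine it, as we do, with a comparison inequality that retains the factor $P_X(X_c)$.

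The simplification here comes from comparing $f$ with a single function $g$ whose magnitude is the same at every point of $X_c$. The resulting pointwise estimate is affine in $|2\eta-1|$, so it integrates directly to an expression in the excess misclassification error. This removes the conditional minimization, the transform theorem and the Jensen or Cauchy--Schwarz step. What remains is to choose one number $t$ in \eqref{key}, and that inequality serves for all $p$ and $q$ and for both theorems.

\end{document}
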